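# Lossless stratification of local distance distributions on smooth hypersurfaces, solids and meshes via one random ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The stratified Wasserstein framework of Zhao, Sutherland and Dao Duc ranks the points of a shape by a scalar functional of their local distance distributions, then averages the quantiles within each rank. Its injectivity is conditional on the ranking, and the choice of ranking was left open. We add to the mean distance an arbitrarily small random $C^k$ perturbation, drawn once. With probability one, the resulting embedding determines the entire law of local distance distributions. This holds simultaneously for all closed connected smooth hypersurfaces, smooth solids and meshes within a fixed diameter bound, with Euclidean distance. The embedding therefore separates, up to congruence, all smooth simple closed plane curves and an open dense set of closed connected smooth hypersurfaces in every dimension. The sorted ranking values also give a Hilbertian distance, computable in $O(N^2\log N)$ time from $N$ points. It is always at most a constant times the Gromov–Wasserstein distance $GW$. On compact subsets of the open dense set, it is at least $c_\alpha GW^{1+\alpha}$ for every $\alpha>0$. The unperturbed mean ranking is not covered.

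## Author summary

One way to describe a cell is to record, at each point, how far away the rest of the cell lies. Sorting these records by one score and averaging those of equal score makes cells fast to compare. On a surface, however, a whole curve of different records shares each score, so averaging appears to destroy information. We show that, for smooth shapes known exactly, a slight random change of the score prevents any loss. The same score works for all of these shapes at once.

## Introduction

Kernel tests on shape populations need a representation that is cheap, lies in a Hilbert space, and separates different shapes. The Gromov–Wasserstein distance and its lower bound from local distance distributions [2] are informative, but they are not Hilbertian and they require an optimization for each pair. Zhao, Sutherland and Dao Duc [1] avoid both difficulties by sorting and averaging. Their injectivity theorem needs hypotheses on the ranking functional. They also report instability on symmetric shapes and name the choice of ranking as an open problem.

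The obstacle is dimensional. The local distance distributions of a typical surface form a two-dimensional family, on which no continuous scalar is injective.

Earlier work avoids this obstacle in three ways. One can use a whole family of scalar functions, as in sliced, generalized sliced and observable Wasserstein distances [5–7]. One can fix the two measures first, and then separate them by a random projection [8] or by a function adapted to the pair [9]. Or one can sort along a space-filling curve [10], which makes the score discontinuous.

We show that a single $C^k$ ranking, arbitrarily close to the mean distance, works for all pairs in a broad class of smooth shapes. As in prevalence proofs of embedding theorems [11,12], we bound the probability of confusing one pair and then sum over a net. Here the family of shapes is infinite-dimensional, so its nets are exponentially large. The main point is that agreement of two histograms imposes so many independent conditions on the ranking that the sum still converges. A second argument handles the fact that stratification keeps only ranks and discards the ranking values.

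## Results

We first fix notation and then state the theorems. The ranking is constructed in Methods, and the theorems are proved in the Supporting information.

### Overview of the setting

A *shape* is a probability measure $\mu$ on $\mathbb R^d$ whose support has diameter at most 1. Any other fixed bound amounts to a change of units. Curves, surfaces and solids carry their uniform measures, and smooth means $C^\infty$.

The *profile* $Q_x$ of a point $x\in\operatorname{supp}\mu$ is the quantile function of $|x-Z|$, where $Z\sim\mu$. The *profile law* $\Lambda_\mu$ is the law of $Q_x$ for $x\sim\mu$. It is exactly the information seen by the local-distance lower bound, called SLB in [1] and TLB in [2].

For a ranking functional $f$ of the profile, let $R_\mu$ be the quantile function of $f_\#\Lambda_\mu$. The stratified embedding and distance of [1] are

$$\Phi_\mu(u,\cdot)=\mathbb E\,[\,Q\mid f(Q)=R_\mu(u)\,],\qquad D(\mu,\mu')=\|\Phi_\mu-\Phi_{\mu'}\|_{L^2([0,1]^2)} .$$

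Primes always refer to the second shape.

A measure is *piecewise smooth* if it is a finite sum $\sum_a(X_a)_\#(w_a\,dy)$. Here $X_a:[0,1]^{m_a}\to\mathbb R^d$ and $w_a\ge0$ are smooth, and $1\le m_a\le d$. Let $\Omega$ be the disjoint union of the sets $\{w_a>0\}$ in the open cubes, with parametrization $X:\Omega\to\mathbb R^d$. We call a piecewise smooth shape:

- *nondegenerate* if, at almost every $y\in\Omega$, some even moment $\mathbb E|X(y)-Z|^{2i}$ has nonzero gradient in $y$;
- *homogeneous* if all its points have the same profile;
- *admissible* if it is one or the other.

Every closed connected smooth hypersurface, every compact solid with smooth boundary, and every mesh (a finite union of simplices of one positive dimension) is admissible, by Lemma 3. Symmetries are allowed.

Fix an integer $k\ge1$ and $\varepsilon\in(0,1]$. From now on, $f$ is the random ranking of Eq (M1). It is a $C^k$ function of the moments of the profile, within $O(\varepsilon)$ of the mean distance in $C^k$ norm.

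### One ranking retains the whole profile law

**Theorem 1.** *With probability one, the following holds for all admissible shapes $\mu,\mu'$:*

$$D(\mu,\mu')=0\iff\Lambda_\mu=\Lambda_{\mu'} .$$

*For nondegenerate shapes, these conditions are also equivalent to $R_\mu=R_{\mu'}$.*

No ranking can retain more, because $\Phi_\mu$ is a function of $\Lambda_\mu$.

**Theorem 2.** *For each $d\ge2$ there is a set $\mathcal U$ of closed connected smooth hypersurfaces, open and dense in the $C^\infty$ topology, with the following property. With probability one, $D(\mu,\mu')=0$ implies that $\mu$ and $\mu'$ are congruent whenever*

*(a) both are smooth simple closed plane curves, or*

*(b) $\mu\in\mathcal U$ and $\mu'$ is admissible.*

*The Gaussian and Laplace kernels of $D$ are then characteristic, modulo congruence, on such curves and on $\mathcal U$.*

Distinct points of a hypersurface in $\mathcal U$ have distinct profiles. Thus every stratum strictly between the extreme ranking values mixes different profiles, and the shape is still recovered.

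### The sorted ranking values are nearly equivalent to Gromov–Wasserstein

The list $R_\mu$ is produced when the points are sorted, so it can be stored with $\Phi_\mu$ at no extra cost. We normalize $GW_2$ as in [1].

**Theorem 3.** *(a) For all shapes and every realization of $f$,*
$$\|R_\mu-R_{\mu'}\|_1\le\|R_\mu-R_{\mu'}\|_2\le(1+C\varepsilon)\,GW_2(\mu,\mu').$$

*(b) Let $\mathcal K\subset\mathcal U$ be compact in the $C^\infty$ topology. With probability one, for every $\alpha>0$ there is $c>0$ such that*
$$\|R_\mu-R_{\mu'}\|_1\ge c\,GW_2(\mu,\mu')^{1+\alpha}\qquad\text{for all }\mu,\mu'\in\mathcal K .$$

*(c) From $N$ independent points of any shape, one can compute in $O(N^2\log N)$ operations an estimate $\widehat R$ with $\mathbb E\|\widehat R-R_\mu\|_1\le CN^{-1/2}$.*

### A Cramér–Wold theorem with one slice

The same mechanism applies outside shape analysis.

**Theorem 4.** *For every $k\ge1$ there is a $C^k$ function $g$ on $[0,1]^d$, arbitrarily $C^k$-close to $x_1$, such that $\mu\mapsto g_\#\mu$ is injective on the piecewise smooth probability measures on $[0,1]^d$ with $dX\ne0$ almost everywhere. For $d\ge2$, no $C^\infty$ function has this property, even on smooth positive densities.*

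## Discussion

The ranking problem of [1] thus has a solution that needs no tuning to the data. A ranking does not have to separate profiles. It is enough that it has random structure at fine scales, where smooth shapes have few degrees of freedom. Theorem 4 shows that, for histograms, some roughness is necessary.

Several limitations remain. We do not decide whether the unperturbed mean works. The constant in Theorem 3(b) is not explicit and depends on $\varepsilon$, $\alpha$, $\mathcal K$ and the realization of $f$. That bound concerns $R$, and we prove no such bound for $D$. Theorems 1 and 2 concern continuum shapes rather than finite clouds. For admissible shapes not covered by Theorem 2, we recover only the profile law. Finally, we treat Euclidean distance only and report no experiments.

## Methods

### Construction of the ranking

Profiles lie in the set $\mathcal Q$ of nondecreasing functions $(0,1)\to[0,1]$, which is compact in $L^1$. Put

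$$z_i(Q)=2^{1-i}\int_0^1Q(q)^i\,dq,\qquad i\ge1 .$$

The map $z$ is injective and 1-Lipschitz into the cube $\mathcal Z=\prod_i[0,2^{1-i}]$ with the supremum norm. We identify $Q$ with $z(Q)$. Balls and distances between points refer to this norm. The coordinate $z_1$ is the mean distance.

Let $b$ be the hat function on $[-1,1]$ convolved with a smooth even probability density supported in $[-\frac12,\frac12]$. Then $\sum_{v\in\mathbb Z}b(t-v)=1$ and $\sum_v v\,b(t-v)=t$. The *bumps of width* $h=2^{-j}$ are

$$\psi_{j,v}(z)=\prod_{i\le j}b(z_i/h-v_i),\qquad v\in\mathbb Z^j .$$

With independent coefficients $\xi_{j,v}$, uniform on $[-1,1]$, define

$$f=z_1+\sum_{j\ge1}a(2^{-j})\sum_v\xi_{j,v}\,\psi_{j,v},\qquad a(h)=\varepsilon h^{k+1}. \tag{M1}$$

The $r$-th derivative of the inner sum is $O((j/h)^r)$, so the series converges in $C^k$. For every choice of coefficients, $f$ has Lipschitz constant at most $C_0=1+C\varepsilon$. We use two further facts.

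**(B1)** The bumps of width $h$ sum to 1. Each has Lipschitz constant at most $Cj/h$, and its support in $\mathcal Z$ has diameter at most $3h$. At most $3^j$ are nonzero at any point, so one of them is at least $h^2$ there.

**(B2)** The support of a profile law meets at most $Ch^{-d-3}$ of their supports. Indeed, $x\mapsto Q_x$ is 1-Lipschitz, so $Ch^{-d}$ balls of radius $h$ cover it. Each ball meets at most $8^j$ supports.

Widths $h,H$ are always dyadic. Constants may depend on $d,k,\varepsilon$ and on a fixed class of shapes, but not on the scale.

### Nets and diffuseness

Let $T(\mu,\mu')$ be the 1-Wasserstein distance between $\Lambda$ and $\Lambda'$ over $(\mathcal Q,L^1)$.

**Lemma 1.** *For every $\beta>0$, the piecewise smooth shapes are a countable union of classes that have $\eta$-nets for $T$ of size at most $\exp(C\eta^{-\beta})$, for all $0<\eta<1$.*

*Proof.* Take $K>d/\beta$. Fix the number and dimensions of the pieces, and a bound on the $C^K$ norms of all $X_a,w_a$. These data have uniform $\eta$-nets of size $\exp(C\eta^{-d/K})$ [13]. Uniformly $\eta$-close data give $W_1(\mu,\mu')\le C\eta$. Finally, $\|Q_x-Q'_{x'}\|_1\le|x-x'|+W_1(\mu,\mu')$, so $T\le2W_1(\mu,\mu')$. ∎

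We call these *$\beta$-classes*. Any subset of a $\beta$-class, or of a product of two, has such nets made of its own members.

Call $\Lambda$ *$(\lambda,A)$-diffuse* if there is a measure $\Lambda_0\le\Lambda$ of mass at least $1-\lambda$ with $\Lambda_0(B(z,t))\le At$ for all $z,t$.

**Lemma 2.** *If $\mu$ is nondegenerate, then for every $\lambda>0$ its profile law is $(\lambda,A)$-diffuse for some $A$.*

*Proof.* Choose a compact subset of $\Omega$ of mass at least $1-\lambda$, at each point of which some $z_{2i}$ has nonzero gradient. Cover it by finitely many small coordinate boxes, on each of which one $z_{2i}$ is a coordinate. On each box, the law of that $z_{2i}$ has bounded density. ∎

### Admissible shapes

**Lemma 3.** *Smooth solids and meshes are nondegenerate. A closed connected smooth hypersurface is nondegenerate unless it is a round sphere, which is homogeneous.*

*Proof.* All are piecewise smooth, by partitions of unity or by mapping cubes onto simplices. Put the barycenter at 0 and let $P_i(x)=\mathbb E|x-Z|^{2i}$. Since $P_1=|x|^2+\text{const}$, the first claim follows.

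For a hypersurface $S$, suppose all $P_i$ have zero tangential gradient on a set $E$ of positive area. On $E$, both $x$ and $\nabla P_i$ are normal to $S$. Hence $LP_i=0$ on $E$ for every $L=x_a\partial_b-x_b\partial_a$.

If all $LP_i$ vanish identically, the Gaussian convolution of $\mu$ is radial, so $S$ is a sphere. Otherwise fix $L$ and take the first nonzero $q=LP_i$. As in [14], $q$ is harmonic, because $\Delta P_i$ is a multiple of $P_{i-1}$ and $L$ commutes with $\Delta$.

Some connected analytic hypersurface $V\subset\{q=0\}$ contains a positive-area part of $E$. The tangent planes of $V$ and $S$ agree at almost every common point. So $|x|^2$ is critical on a positive-area subset of $V$, and hence constant on $V$. Then $q$ vanishes on a sphere, which forces $q=0$, a contradiction. ∎

## Supporting information

### S1 Text. Injectivity of the histogram and of the stratified embedding

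For two profile laws write $\sigma=\Lambda'-\Lambda$. Recall that $\|R-R'\|_1=W_1(f_\#\Lambda,f_\#\Lambda')$.

**Lemma 4 (detection).** *Let $H$ be small, $h\le H^{k+5}$ and $L\le1/H$. Let $\psi_1,\dots,\psi_L$ be bumps of width $h$ with $|\sigma(\psi_l)|\ge s>0$. Suppose their supports contain points $\zeta_l$ that are pairwise more than $10H$ apart. Then*
$$\mathbb P\big(\|R-R'\|_1\le a(h)s/4\big)\le2^{1-L}.$$

*Proof.* Let $\xi_l$ be the coefficient of $\psi_l$, and let $f^-$ be $f$ with these $L$ terms removed. Put $t_l=f^-(\zeta_l)$ and $w=(3C_0+1)h$. On the support of $\psi_l$ we have $|f-t_l|\le w$, whatever the $\xi_l$ are.

First we use the coarse bumps to separate the $t_l$. Choose for each $l$ a bump of width $H$ that is at least $H^2$ at $\zeta_l$. It vanishes at the other chosen points. Given all other coefficients, the $t_l$ are therefore independent, with densities at most $CH^{-k-3}$.

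Call $l$ *crowded* if $t_l$ is within $3w$ of an earlier value. Given the earlier values, this has probability at most $CLhH^{-k-3}\le CH$. So more than half of the indices are crowded with probability at most $2^L(CH)^{L/2}\le2^{-L}$.

Now condition on $f^-$ and on the $\xi_l$ of crowded indices. For uncrowded $l$, take a 1-Lipschitz function $\chi_l(t)$ that equals $t-t_l$ for $|t-t_l|\le w$ and vanishes for $|t-t_l|\ge2w$. The other uncrowded coefficients do not affect $\chi_l(f)$. Hence

$$\sigma(\chi_l\circ f)=b_l+a(h)\,\xi_l\,\sigma(\psi_l),$$

with $b_l$ fixed by the conditioning. Each such quantity is at most $\|R-R'\|_1$ in absolute value. They are independent, and each lies in $[-a(h)s/4,\,a(h)s/4]$ with probability at most $1/4$. With at least $L/2$ uncrowded indices, this contributes at most $2^{-L}$. ∎

**Proposition 5.** *With probability one, $R=R'$ implies $\Lambda=\Lambda'$ for all nondegenerate shapes.*

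*Proof.* Let $\beta^{-1}=4(k+5)(k+d+5)$. Fix two $\beta$-classes, a rational $\lambda>0$ and an integer $A$. Consider the pairs from these classes for which both laws are $(\lambda,A)$-diffuse and $\sigma(g)\ge4\lambda$ for some 1-Lipschitz $g:\mathcal Z\to[-1,1]$. Countably many such families contain all pairs with $\Lambda\ne\Lambda'$.

Take $H$ small, $h=H^{k+5}$ and $L=\lceil H^{-1/2}\rceil$. Choose a point $\zeta_v$ in the support of each bump $\psi_v$ of width $h$. Since $|g-\sum_vg(\zeta_v)\psi_v|\le3h$,

$$\sum_v|\sigma(\psi_v)|\ge4\lambda-6h .$$

Call $v$ *active* if $|\sigma(\psi_v)|\ge h^{d+4}$. By (B2), the other indices contribute at most $Ch$.

Suppose there were no $L$ active points pairwise more than $10H$ apart. Then $L$ balls of radius $11H$ would cover the active supports. The active indices would contribute at most $2\lambda+22ALH$, which is impossible for small $H$.

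Lemma 4 therefore applies to each pair, with threshold $\eta=\varepsilon h^{k+d+5}/4$. An $\eta/(4C_0)$-net of the family has at most $\exp(CH^{-1/4})$ pairs. Outside an event of probability $2^{1-L}\exp(CH^{-1/4})$, every pair in the family thus has $\|R-R'\|_1\ge\eta/2$. This probability tends to zero with $H$. ∎

**Proof of Theorem 4.** Embed $[0,1]^d$ in $\mathcal Z$ by $z_i=2^{1-i}x_i$ for $i\le d$ and $z_i=0$ otherwise. Let $g$ be the restriction of $f$. The proof of Proposition 5 used only small nets, diffuseness and (B2). All three hold for these measures by the same arguments.

Now let $g$ be smooth and nonconstant, with $d\ge2$. After relabelling coordinates, there is a smooth $\varphi$, compactly supported in the open cube, for which $\rho=\partial_1g\,\partial_2\varphi-\partial_2g\,\partial_1\varphi$ is nonzero. Integration by parts gives $g_\#(\rho\,dx)=0$. So for small $t$, the densities $1$ and $1+t\rho$ have the same image. Constant $g$ fails trivially. ∎

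To pass from $R$ to $\Phi$, we first show that the ranking does not concentrate.

**Lemma 6 (spreading).** *Let $\gamma=1/(4k+16)$. With probability one, the following holds for every nondegenerate shape. The largest $f_\#\Lambda$-measure of a union of at most $\eta^{-\gamma}$ intervals of length $4\eta$ tends to zero as $\eta\to0$ dyadically. In particular, $f_\#\Lambda$ has no atoms.*

*Proof.* Fix the $(\lambda,A)$-diffuse members of a $(\gamma/2)$-class. Let $L=\lceil\eta^{-2\gamma}\rceil$ and $H\asymp\eta^{3\gamma}$. Let $E$ be a union of at most $\eta^{-\gamma}$ intervals of length $7\eta$ with endpoints in $\eta\mathbb Z$.

Given points $\zeta_1,\dots,\zeta_L$, call $\zeta_l$ *fresh* if it is more than $3H$ from all earlier points. Use one bump of width $H$ for each fresh point, as in Lemma 4. Given the other coefficients, the values of $f$ at fresh points are independent. Each falls in $E$ with probability at most $C\eta^{1-\gamma}H^{-k-3}\le C\eta^\gamma$. Integrating over the points, last point first, gives

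$$\mathbb E\big[\Lambda_0(f\in E)^L\big]\le(C\eta^\gamma+3ALH)^L\le(C\eta^\gamma)^L .$$

Thus $\mathbb P(\Lambda_0(f\in E)>\lambda)\le e^{-L}$ for small $\eta$.

There are at most $(C/\eta)^{\eta^{-\gamma}}$ relevant sets $E$, and an $\eta^2$-net has at most $\exp(C\eta^{-\gamma})$ members. By Borel–Cantelli, for all small $\eta$, every net member gives every $E$ mass at most $2\lambda$.

The $\eta$-neighborhood of a union as in the statement lies in some $E$. A Lipschitz cutoff then bounds its mass by $2\lambda+C_0\eta$ for every member of the class. Countably many classes and constants $\lambda,A$ finish the proof. ∎

**Proposition 7.** *With probability one, $\Phi=\Phi'$ implies $R=R'$ for all admissible shapes.*

*Proof.* Work on the event of Lemma 6, and suppose $\Phi=\Phi'$ but $R\ne R'$. We show that this forces an improbable event at every small scale. Let $F$ be the distribution function of $f_\#\Lambda$.

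*Step 1: strata with two profiles.* There is an open interval $U$ of ranks such that $R(U)$ and $R'(U)$ are a positive distance apart. For almost every $u\in U$, at least one of the two corresponding levels, in $\Omega$ or in $\Omega'$, carries two different profiles. Otherwise $f(\Phi(u))$ would equal both $R(u)$ and $R'(u)$.

After exchanging the shapes, this happens in $\Omega$ for a set of $u$ of positive measure. So $\mu$ is nondegenerate, $F$ is continuous, and there are uncountably many such levels. The function $G(y)=f(Q_{X(y)})$ is $C^1$ on $\Omega$, since $\mu$ has no atoms. It has only countably many local extreme values. Choose one of our levels $t_0$ that is not among them, and points $y_0,y_1$ on it with different profiles. For some rational $r\in(0,1]$, the functional $\ell(Q)=\int_0^rQ$ separates these profiles.

Every neighborhood of $y_i$ contains a segment on which $G$ takes values on both sides of $t_0$. Apply Sard's theorem on the two segments. It gives a level arbitrarily close to $t_0$ that is attained at noncritical points near both $y_0$ and $y_1$.

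Use $G$ as a local coordinate at those points. We obtain an interval $I$ with rational endpoints and an integer $M$ such that the following hold for every $t\in I$.

**(a)** There are $Q_0,Q_1\in\operatorname{supp}\Lambda$ with $f(Q_i)=t$ and $|\ell(Q_0)-\ell(Q_1)|\ge1/M$. For $0<\rho\le1/M$ and every interval $J\subset[t-\rho/M,\,t+\rho/M]$,
$$\Lambda\big(B(Q_i,\rho)\cap f^{-1}(J)\big)\ge\rho^d|J|/M .$$

**(b)** The matching level $t'=R'(F(t))$ is at distance at least $1/M$ from $I$.

Put $C_1=4d+k+5$. Fix an integer $P$ with $P\gamma\ge2C_1+2d+7$, and let $\beta=1/(2P)$. There are countably many choices of $I$, $M$, $r$ and the $\beta$-classes of the two shapes, so we may fix them.

*Step 2: a finite witness.* For small $h$, put $\eta=h^P$ and $\tau=\eta^\gamma$. Suppose first that $\mu'$ is nondegenerate. Call $t$ *heavy* for $\Lambda$ if $f_\#\Lambda[t-\eta,t+\eta]>\tau$. The heavy values are covered by $\eta^{-\gamma}$ intervals of length $4\eta$, so their mass is $o(1)$. The same holds for $\Lambda'$.

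By (a), $f_\#\Lambda$ dominates a multiple of Lebesgue measure on $I$. The map $t\mapsto t'$ carries $f_\#\Lambda$ to $f_\#\Lambda'$. So for at least half of the $t\in I$, neither $t$ nor $t'$ is heavy for its law. Fix an integer $C_2\ge6C_0+10$. Averaging over translates, we find $L=\lfloor c/h\rfloor$ such levels $t_l$ in one arithmetic progression of step $C_2h$. Round them down to multiples $s_l$ of $\eta/2$.

Let $\chi_t$ equal 1 on $(-\infty,t]$ and 0 on $[t+\eta/2,\infty)$, and be linear in between. Define

$$V_\Lambda(t)=\int\chi_t(f)\,(1,\ell)\,d\Lambda\in\mathbb R^2 .$$

Put $u_l=F(t_l)$. Since $\Phi=\Phi'$, both $V_\Lambda(s_l)$ and $V_{\Lambda'}(t_l')$ are within $C\tau$ of $\big(u_l,\int_0^{u_l}\ell(\Phi(u))\,du\big)$.

Replace $\Lambda,\Lambda'$ by nearby members $\widetilde\Lambda,\widetilde\Lambda'$ of fixed $\eta^2$-nets. This changes $V$ by at most $C\eta$, for every choice of coefficients in $f$. Put

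$$V_l=V_{\widetilde\Lambda}(s_l),\qquad \mathcal V=\{V_{\widetilde\Lambda'}(t):\operatorname{dist}(t,I)\ge1/(2M)\}.$$

If $\mu'$ is homogeneous with profile $Q'$, omit the condition that $t'$ is not heavy. In that case take $\mathcal V=\{(u,u\ell'):0\le u\le1\}$, where $\ell'$ is $\ell(Q')$ rounded down to a multiple of $\eta$.

For each $l$, choose bumps $\psi_{l,0},\psi_{l,1}$ of width $h$ that are at least $h^2$ at the profiles $Q_0,Q_1$ given by (a) for $t_l$. For small $h$, all $2L$ supports are disjoint. We claim:

1. $|f-s_l|\le(3C_0+1)h$ on the supports of $\psi_{l,0}$ and $\psi_{l,1}$.
2. $\operatorname{dist}(V_l,\mathcal V)\le C\tau$.
3. Changing the coefficients of $\psi_{l,0},\psi_{l,1}$ by a vector $\Delta$, within $[-1,1]^2$, moves $V_l$ by at least $h^{C_1}|\Delta|-C\tau$.

Only the third claim needs further proof. The change in $V_\Lambda(s_l)$ is $m_0(1,\ell_0)+m_1(1,\ell_1)$, where $m_i$ is the integral of the change in $\chi_{s_l}(f)$ over the support of $\psi_{l,i}$. That change has constant sign on each support, so $\ell_i$ is an average of $\ell$ there. By compactness of $\mathcal Q$, $\ell$ is uniformly continuous in $z$. Hence $|\ell_0-\ell_1|\ge1/(2M)$ for small $h$, and the change has norm at least $c(|m_0|+|m_1|)$.

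Let $\rho=h^4$. On $B(Q_i,\rho)$ we have $\psi_{l,i}\ge h^2/2$, so $f$ moves by at least $a(h)h^2|\Delta_i|/2$. The points of this ball whose values lie in a suitable interval next to $[s_l,s_l+\eta/2]$ cross that window completely. By (a),

$$|m_i|\ge\frac{\rho^d}{M}\Big(\min\big\{\tfrac12a(h)h^2|\Delta_i|,\ \rho/M\big\}-\eta\Big)\ge c\,h^{4d+k+4}|\Delta_i|-\eta .$$

Passing to $\widetilde\Lambda$ proves the third claim.

*Step 3: counting.* A *witness* consists of the two net members (or one member and $\ell'$), the levels $s_l$ and the $2L$ bumps. Fix a witness, and condition on all coefficients other than those of its bumps. If property 1 holds for some choice of the remaining coefficients, then $V_l$ depends only on the $l$-th pair, and $\mathcal V$ depends on none of them.

Since $0\le\ell\le1$ and $\chi_t$ increases with $t$, the set $\mathcal V$ lies on a 1-Lipschitz graph over $[0,1]$. Its $C\tau$-neighborhood is covered by $C/\tau$ squares of side $\tau$. The pairs satisfying property 3 that $V_l$ sends into one square form a set of diameter at most $C\tau h^{-C_1}$. So the pairs satisfying properties 2 and 3 have area at most $C\tau h^{-2C_1}$. Properties 1–3 therefore hold for all $l$ with probability at most $(C\tau h^{-2C_1})^L$.

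The nets have size at most $\exp(C\eta^{-2\beta})=e^{C/h}$. The levels are specified by one rounded offset and a subset of a progression, which gives at most $e^{C/h}$ choices. By property 3, each bump meets the support of $\widetilde\Lambda$, so (B2) leaves at most $(Ch^{-d-3})^{2L}$ choices of bumps. The probability that some witness satisfies properties 1–3 is thus at most

$$e^{C/h}\big(C\tau h^{-2C_1-2d-6}\big)^L\le e^{C/h}(Ch)^{\lfloor c/h\rfloor}.$$

This is summable over dyadic $h$. So with probability one there is no such witness for small $h$, whereas our pair supplies one for every small $h$. ∎

**Proof of Theorem 1.** Equal profile laws give equal $\Phi$ and $R$. Conversely, $\Phi=\Phi'$ gives $R=R'$ by Proposition 7. If both shapes are nondegenerate, Proposition 5 applies. If one is homogeneous, then $R$ is constant, so the other is homogeneous too by Lemma 6. In that case $\Phi$ is their common profile. ∎

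### S2 Text. From profile laws to shapes

This section supplies the auxiliary rigidity statements that turn Theorem 1 into Theorem 2. For curves we use the small-ball expansion employed by Mémoli and Needham [3]. For generic finite clouds, an analogous rigidity result is in [4].

**Lemma 8.** *Smooth simple closed plane curves with the same profile law are congruent.*

*Proof.* Let $\kappa$ be the curvature, let dots denote arc-length derivatives, and put $J=9\kappa\ddot\kappa+8\dot\kappa^2$. The squared chord over an arc of signed length $t$ is

$$t^2-\tfrac1{12}\kappa^2t^4-\tfrac1{12}\kappa\dot\kappa\,t^5-\tfrac1{360}(J-\kappa^4)t^6+O(t^7).$$

So the length within distance $\rho$ of a point is $2\rho+\kappa^2\rho^3/12+(J/360+c\kappa^4)\rho^5+O(\rho^6)$, with a universal $c$. A profile therefore determines the total length, $K=|\kappa|$ and $J$. If $K$ is constant, both curves are the same circle.

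Otherwise take a maximal arc on which $K>0$ and $\dot K\ne0$. Regard $A=K^{16/9}\dot K^2$ as a function of $K$. It satisfies $dA/dK=\frac29K^{7/9}J$. It is nonconstant, since it tends to zero at the end where $K$ is largest.

Choose an interval of values of $K$, regular for both curves, on which $dA/dK\ne0$. Over this interval, each curve has finitely many arcs, and each arc gives a path of profiles parametrized by $K$. Shrink the interval until any two paths coincide or are disjoint.

An arc with the same path as ours has the same $J$, so its function is $A+c_a$ for a constant $c_a$. Its length element is $K^{8/9}(A+c_a)^{-1/2}dK$. Equality of the profile laws gives

$$\sum_a(A+c_a)^{-1/2}=\sum_b(A+c_b')^{-1/2}.$$

These functions of $A$ are linearly independent for distinct constants, so some $c_b'$ is zero. After an isometry, the curves therefore share a curved arc, with equal profiles along it.

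Agranovsky and Quinto [14] proved that if a nonzero continuous compactly supported function on the plane has zero mean on all circles centered on a set, then that set lies in a finite union of lines. Apply this to radial mollifications of $\mu-\mu'$ to get $\mu=\mu'$. ∎

For hypersurfaces, center every shape at its barycenter and set $n=2d+2$. Let $p=(p_1,\dots,p_n)$ consist of the mean and the central moments of the squared distance:

$$p_1(x)=|x|^2+\mathbb E|Z|^2,\qquad p_i(x)=\mathbb E\big(|Z|^2-\mathbb E|Z|^2-2x\cdot Z\big)^i\quad(i\ge2).$$

The vector $p(x)$ is a fixed polynomial function of $z_2,\dots,z_{2n}$ evaluated at $Q_x$. As a polynomial in $x$, its coefficients are polynomials in the vector $\theta$ of moments of $\mu$ of orders $2,\dots,2n$.

**Lemma 9.** *There are a nonzero polynomial $\Gamma(\theta)$ and a polynomial map $Y_\theta:\mathbb R^n\to\mathbb R^d$, with coefficients in $\mathbb Q[\theta,1/\Gamma]$, such that the following holds when $\Gamma(\theta)\ne0$. We have $Y_\theta\circ p=\mathrm{id}$, and the leading forms of $p_2,\dots,p_{d+1}$ have no common nonzero complex zero.*

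*Proof.* Treat $\theta$ as a vector of independent complex variables. For $i\ge2$, the leading form of $p_i$ is an arbitrary form of degree $i$. So the second assertion holds off the zero set of a resultant, and there $p$ is a finite map.

Moments of order $2i-1$ do not occur in $p_1,\dots,p_{i-1}$. They enter $p_i$ only through $-2i\,\mathbb E[|Z|^{2i-2}Z]\cdot x$. For fixed $x\ne x'$, the equations $p_i(x)=p_i(x')$ with $2\le i\le n$ are therefore triangular, and impose $2d+1$ independent conditions on $\theta$. The pairs $(x,x')$ have dimension $2d$, so $p$ is injective on $\mathbb C^d$ for generic $\theta$. The same count for $dp(x)v=0$ shows that $p$ is an immersion.

A finite injective immersion is a closed embedding. Hence, for generic $\theta$, each coordinate of $x$ is a polynomial in $p$. Its coefficients solve a linear system over $\mathbb Q(\theta)$, so they can be taken in that field. Let $\Gamma$ be their common denominator times the resultant. ∎

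Let $n_1$ bound the degree of all maps $Y_\theta\circ p'$, and put $n_2=nn_1$. Choose $n_3\ge n_2$ so large that a polynomial map of degree at most $n_1$ sends the zero set of any nonzero $q$ of degree at most $n_2$ into the zero set of a nonzero polynomial of degree at most $n_3$. This is possible because polynomials of degree at most $n_3$ form a space of dimension of order $n_3^d$, while their pullbacks modulo $q$ lie in a space of dimension $O(n_3^{d-1})$.

Let $\mathcal U$ consist of the closed connected smooth hypersurfaces with $\Gamma(\theta)\ne0$ on which no nonzero polynomial of degree at most $n_3$ vanishes. Both conditions are open.

For density, first achieve the second condition by moving the surface near finitely many points. Next choose points $x_a\in S$ at which polynomials of degree at most $2n$ interpolate uniquely. Let $\mathcal H$ be the mean curvature and $\nu$ the unit normal. The determinant of $q\mapsto((\partial_\nu q+\mathcal Hq)(x_a))_a$ is a polynomial in the values $\mathcal H(x_a)$ with nonzero leading coefficient. Make it nonzero by a small perturbation that fixes these points and their tangent planes.

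Under normal speed $v$, the first variation of $\int_Sq$ is $\int_S(\partial_\nu q+\mathcal Hq)v$. So the vector of moments now has surjective differential. Nearby values of $\theta$ fill an open set, which meets $\{\Gamma\ne0\}$.

**Lemma 10.** *(a) If $\mu\in\mathcal U$, every shape with the same profile law is congruent to $\mu$.*

*(b) For $S,S'$ in a compact set $\mathcal K\subset\mathcal U$, let $\delta(S,S')$ be the Hausdorff distance between $p(S)$ and $p'(S')$. Then $GW_2(S,S')\le C_\alpha\,\delta(S,S')^{1-\alpha}$ for each $\alpha\in(0,1)$.*

*Proof.* (a) We have $p_\#\mu=p'_\#\mu'$. So $\varphi=Y_\theta\circ p'$ carries $\mu'$ to $\mu$, and $p\circ\varphi=p'$ on $\operatorname{supp}\mu'$. By the choice of $n_3$, no nonzero polynomial of degree at most $n_2$ vanishes on that support. Hence $p\circ\varphi=p'$ identically. The first component says that $|\varphi(y)|^2-|y|^2$ is constant. A real polynomial map with this property is linear and orthogonal.

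(b) We first show that some orthogonal image of $S$ is within Hausdorff distance $C\delta$ of $S'$. If not, take a convergent sequence of pairs that violate this bound with $C\to\infty$. Then $\delta\to0$.

Put $\varphi=Y_{\theta'}\circ p$. The set $\varphi(S)$ is within $O(\delta)$ of $S'$, and $p'\circ\varphi-p=O(\delta)$ on $S$. By the definition of $\mathcal U$ and compactness, the latter also holds coefficientwise. As in (a), $\varphi$ converges to an orthogonal map.

By polar decomposition, write $\varphi(x)=O(x+v(x))$ with $O$ an orthogonal matrix, $v\to0$, and the linear part of $v$ symmetric. With $\tilde p=p'\circ O$, Taylor expansion gives

$$\|d\tilde p\cdot v-(p-\tilde p)\|\le C(\delta+\|v\|^2).$$

Here $p_1-\tilde p_1$ is constant, and $p_i-\tilde p_i$ has degree at most $i$ for $i\ge2$. Let $p^\infty$ be the common limit of $p$ and $\tilde p$. Let $\mathcal Lv$ collect $x\cdot v$ and, for each $i\ge2$, the terms of degree above $i$ in $\nabla p_i^\infty\cdot v$. Then $\|\mathcal Lv\|\le C\delta+o(\|v\|)$.

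The linear map $\mathcal L$ is injective on fields with symmetric linear part. Indeed, suppose $\mathcal Lv=0$. If $\deg v\ge2$, the top part of $v$ is annihilated by the differentials of the leading forms. These have rank $d$ at a generic point by Lemma 9, so that part is zero. Thus $v$ is affine. Now $x\cdot v=0$ makes it linear and skew, hence zero.

It follows that $\|v\|\le C\delta$, which contradicts the choice of the sequence.

For small $\delta$, the surface $S'$ is therefore a normal graph of height at most $C\delta$ over an orthogonal image of $S$. All derivatives of the height are uniformly bounded, so by interpolation its $C^1$ norm is at most $C\delta^{1-\alpha}$. After projection, the two area densities differ by the same order.

For densities bounded below on a compact connected manifold, $W_2$ is at most a constant times the $\dot H^{-1}$ norm of their difference [16], and hence of its $L^2$ norm. Since $GW_2\le2W_2$, the claim follows. For $\delta$ bounded below it is trivial. ∎

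**Proof of Theorem 2.** Theorem 1 and Lemmas 8 and 10(a) give injectivity.

For a nondegenerate shape, the sets $\{f\le t\}$ have $\Lambda$-null boundary by Lemma 6. Squeezing between two such sets shows that $\int_0^u\Phi$ is continuous at that shape with respect to $T$. At a homogeneous shape this is immediate. So $\Phi$ is a Borel injection into $L^2$ on each of the two classes modulo congruence.

These classes are Souslin spaces, so distinct probability measures on them have distinct images. Gaussian kernels on a separable Hilbert space are characteristic, and so are their scale mixtures, which include the Laplace kernel [15]. ∎

### S3 Text. Comparison with Gromov–Wasserstein and estimation

**Proof of Theorem 3(a).** The 2-Wasserstein distance between profile laws over $(\mathcal Q,L^2)$ is at most $GW_2$ [2]. The ranking is $C_0$-Lipschitz for this metric, and $\|R-R'\|_2=W_2(f_\#\Lambda,f_\#\Lambda')$. ∎

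**Proof of Theorem 3(b).** Fix a small $\alpha>0$ and a small dyadic $\delta$. Consider the pairs in $\mathcal K$ with $\delta\le\delta(S,S')\le2\delta$. By Lemma 10(b), they satisfy $T\le GW_2\le C\delta^{1-\alpha}$.

*A patch where the laws differ.* After exchanging the shapes, some $p'(y_0)$ with $y_0\in S'$ is at distance at least $\delta$ from $p(S)$. By Lemma 9, $p(S)$ is an embedded submanifold of $\mathbb R^n$, with bounds uniform over $\mathcal K$. Let $\pi$ be the nearest-point projection onto it. Let $\omega$ be the unit vector from $\pi(p'(y_0))$ to $p'(y_0)$, and put

$$g(q)=\omega\cdot(q-\pi(q)).$$

Then $g=0$ on $p(S)$. On $S'$, the function $g\circ p'$ is at most $2\delta$ in absolute value, is at least $\delta$ at $y_0$, and has uniformly bounded derivatives of every order. By interpolation, its gradient is at most $C\delta^{1-\alpha}$. So it is at least $\delta/2$ within distance $c\delta^\alpha$ of $y_0$.

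Choose $L=\lceil\delta^{-\alpha}\rceil$ points $y_l$ in the inner half of this patch, with mutual distances at least $c\delta^{2\alpha}$. Take $H\asymp\delta^{3\alpha}$ and $h=H^{k+d+5}=2^{-j}$. Let $g_l$ be $g$ times a standard cutoff of radius $H$ around $p'(y_l)$, regarded as a function of $z_1,\dots,z_{2n}$. Then

$$\sigma(g_l)\ge c\,\delta H^{d-1},\qquad\|g_l\|_{C^2}\le CH^{-2}.$$

*Passing to bumps.* The approximation $\sum_vg_l(hv)\psi_{j,v}$ depends on only $2n$ coordinates, and this approximation scheme reproduces affine functions. So it differs from $g_l$ by a function with Lipschitz constant at most $ChH^{-2}$. The resulting error in $\sigma(g_l)$ is at most $ChH^{-2}\delta^{1-\alpha}=o(\delta H^{d-1})$.

By (B2), some bump with $g_l(hv)\ne0$ therefore has $|\sigma(\psi_{j,v})|\ge\delta h^{d+4}$. The bumps obtained for different $l$ are at least $c\delta^{2\alpha}>10H$ apart.

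*Union bound.* Lemma 4 applies with threshold

$$\eta=\varepsilon\delta h^{k+d+5}/4\ge c\,\delta^{1+C_3\alpha},\qquad C_3=3(k+d+5)^2 .$$

For every $\beta$, the compact set $\mathcal K$ has nets as in Lemma 1. Choose $\beta$ so that an $\eta/(4C_0)$-net of our pairs has size at most $\exp(C\delta^{-\alpha/2})$. The failure probability $2^{1-L}\exp(C\delta^{-\alpha/2})$ is summable over dyadic $\delta$. So with probability one, all pairs with sufficiently small $\delta(S,S')$ satisfy

$$\|R-R'\|_1\ge c\,\delta(S,S')^{1+C_3\alpha}\ge c\,GW_2(S,S')^{(1+C_3\alpha)/(1-\alpha)} .$$

The remaining pairs lie in a compact set on which $\delta(S,S')>0$. There $\|R-R'\|_1$ is continuous by part (a) and positive by Proposition 5, so it is bounded below. Letting $\alpha\to0$ along a sequence proves the claim. ∎

**Proof of Theorem 3(c).** At each sample point, the empirical $i$-th distance moment has mean absolute error at most $CN^{-1/2}$, uniformly in $i$. Summing with the weights $2^{1-i}$ gives the same bound for $z$, and hence for $f$. Truncating Eq (M1) at $j=\lceil\log_2N/(2k+2)\rceil$ adds $O(N^{-1/2})$.

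Let $\widehat R$ be the quantile function of the resulting $N$ values. The empirical law of $N$ independent bounded real variables has expected $W_1$ error $O(N^{-1/2})$, which gives the stated bound.

The $O(\log N)$ moments cost $O(N^2\log N)$ operations. Each point meets $O(3^j)=O(N^{1/2})$ of the retained bumps, and only their coefficients need to be generated. Sorting costs $O(N\log N)$. ∎
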